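# Fixed Teams and Adaptive Hiring in Coalitional Games with a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coalitional game of Zhao, Huang, Cohen and Grinshpoun (2019), $m$ tasks are executed in order, each player can do one task in an independent random time, and a coalition is worth the probability that its best team meets a deadline. That team is fixed before the project starts. We ask how much is lost compared with choosing each player after seeing how long the earlier tasks took. If adaptive hiring succeeds with probability $w\ge 1/2$, we prove that some fixed team meets the same deadline with probability at least $(1-(1-w)^{1/m})/256$. In the worst case over distributions and deadlines, this is tight up to the constant for every $m$ and every such $w$. As $w\to0$, the worst case is $w^{1+o(1)}/m$, uniformly in $m$. We also show that optimal adaptive hiring can be made ex post incentive compatible. However, no deterministic mechanism implements it in dominant strategies while paying only hired players and giving every pivotal player a positive expected reward.

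## Introduction

The characteristic function of a cooperative game records what each group of players can achieve. When the players act one after another, this depends on when the group has to make its decisions. A group that reacts to early outcomes may be worth much more than one that commits in advance.

We study this difference in the task allocation game of Zhao et al. (2019). A project consists of $m$ consecutive tasks, each task has its own candidates, and each candidate privately knows the distribution of her execution time. The value $v$ of a coalition is the probability that its best assignment of players to tasks meets the deadline. The mechanisms of Zhao et al. observe the execution times in order to set the rewards, but never use them to revise the assignment. Yet a project that is running late should prefer a risky player, and one that is running early should prefer a reliable one. Let $w$ be the value of the coalition when it hires in this way. How small can $v$ be, given $w$?

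A doubling strategy shows that $w$ can be as large as $1-(1-v)^m$, as if the best fixed team had $m$ independent attempts at the whole project. One might expect that chaining such examples makes the gap exponential in $m$. Our main result is that it does not. For $w\ge1/2$, the doubling example is the worst one up to a universal constant (Theorem 3). For small $w$, it is the worst one up to a factor that is subpolynomial in $1/w$ and independent of $m$ (Theorem 4). This extra factor cannot be replaced by a constant, or even by $O(\ln(1/w))$, already for three tasks (Theorem 2). The guarantees hold for arbitrary independent execution times and do not extend the deadline.

We then turn to incentives. A VCG-type mechanism achieves the adaptive value, and truthful reporting is optimal for each player when the others are truthful. For fixed teams, truthful reporting can be made a dominant strategy. We show that this is impossible for deterministic, optimally adaptive mechanisms that pay only hired players and reward every pivotal player (Theorem 6).

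### Related Work

The closest work is that of Zhao et al. (2019) and of Cohen, Grinshpoun and Stern (2019), who gave a search algorithm for the best fixed team. The fixed and adaptive problems are also special cases of finding a reliable path (Frank 1969) and a reliable routing policy (Fan, Kalaba and Moore 2005). These papers do not bound one optimum in terms of the other.

Adaptivity gaps have mostly been studied for expected rewards. The gap is constant for stochastic knapsack (Dean, Goemans and Vondrák 2008; Barak and Talgam-Cohen 2026) and unbounded for stochastic orienteering (Bansal and Nagarajan 2015). İlhan, Iravani and Daskin (2011) considered the probability of reaching a target, and Fu, Li and Xu (2018) approximated the best adaptive policy additively after relaxing the target. For rewards in $[0,1]$, a recent preprint (arXiv:2612.33035) bounds the adaptive probability in terms of the best expected reward of a fixed list. We compare the two success probabilities directly, at the same target, with bounds that do not depend on the range of the variables. We know of no published comparison of this kind that is tight in $m$.

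Our proofs borrow several ideas. Exponential utility makes the best choice independent of the elapsed time (see Loui 1983), and de la Peña (1994) compared exponential moments of dependent and decoupled sums. The difficulty here is to get from an exponential moment back to a probability. For small $w$ we also use colour coding (Alon, Yuster and Zwick 1995) and a capacity relaxation in the manner of Gurvits (2008) and Nikolov and Singh (2016). The three-task example adapts a construction from fast matrix multiplication (Cohn et al. 2005, Proposition 4.5). Our mechanism follows the known method of basing Groves payments on realised outcomes (Groves 1973; Mezzetti 2004; Porter et al. 2008). Porter et al. also prove impossibility results, for private costs and failure probabilities.

## The Model

Tasks $1,\dots,m$ are executed in order. The player set $N$ is partitioned into nonempty finite groups $N_1,\dots,N_m$, where $N_k$ contains the players who can do task $k$. Player $i$ needs a positive integer time $E_i$, with mass function $f_i$ and distribution function $F_i$. The times are independent. The project yields $1$ if the total time is at most an integer deadline $d$, and $0$ otherwise.

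A *fixed team* contains one player from each group. For $S\subseteq N$, let $v(S)$ be the highest success probability of a fixed team in $S$.

A *policy* hires one player for each task after observing the earlier execution times. Let $w(S)$ be the highest success probability of a policy that hires from $S$. Thus $w(S)=W_1(d)$, where

$$W_{m+1}(s)=\mathbf 1\{s\ge0\},\qquad W_k(s)=\max_{i\in N_k\cap S}\ \sum_e f_i(e)\,W_{k+1}(s-e).$$

Both values are zero if $S$ misses a group. Every other coalition is itself an instance of the model, so it suffices to compare $v=v(N)$ with $w=w(N)$.

**Definition 1.** For $0<w\le1$, the **fixed-team guarantee** $g_m(w)$ is the infimum of $v$ over all instances with $m$ tasks and adaptive value $w$.

Our benchmark is

$$\theta_m(w)=1-(1-w)^{1/m}.$$

It is the success probability per attempt at which $m$ independent attempts succeed at least once with probability $w$. For $w\le1/2$ we have $w/m\le\theta_m(w)\le2w/m$.

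When comparing $v$ and $w$, we replace all times above $d$ by $d+1$, so that all supports are finite. We generate the times from independent uniform *ranks* $U_1,\dots,U_m\in(0,1)$. If $i$ is hired for task $k$, she takes time $F_i^{-1}(U_k)$, where $F_i^{-1}(u)=\min\{e:F_i(e)\ge u\}$.

A *deterministic mechanism* collects reports $f'=(f'_i)_{i\in N}$, runs a deterministic policy, and pays rewards that are functions of the reports and the observed times.

**Definition 2.** A mechanism is **ex post incentive compatible** if reporting $f_i$ maximises the expected reward of each player $i$ whenever the others report truthfully. It is **dominant-strategy incentive compatible** if this holds whatever the others' reports and true distributions are.

## The Failure of Fixed Teams

We begin with a version of the gambler's doubling strategy.

> **Example 1.** Fix $0<p\le1$. Task $k$ has two players. The *steady* player always takes $2^k$. The *risky* player is early with probability $p$, taking $2^k-2^{k-1}$, and is otherwise late, taking $2^k+2^{k-1}$. The deadline is $d=\sum_{k=1}^m2^k-1$, so the team of steady players misses it by one unit.

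**Question 1.** If adaptive hiring almost always meets the deadline, must some fixed team have a good chance of meeting it?

It need not. With $m=100$ and $p=0.05$, the next theorem gives $w>0.99$ and $v=0.05$.

**Theorem 1.** *In Example 1, $v=p$ and $w=1-(1-p)^m$. Hence $g_m(w)\le\theta_m(w)$ for all $m$ and $w$.*

*Proof.* A risky player at task $k$ deviates from the steady time by $2^{k-1}$, whereas all earlier deviations total at most $2^{k-1}-1$. So the project succeeds exactly when some risky player is hired and the last such player is early. This gives $v=p$.

Hiring risky players until one is early, and steady players afterwards, succeeds with probability $1-(1-p)^m$. No policy does better, since success requires $U_k\le p$ for some $k$. ∎

**Question 2.** In Example 1 we have $w\le mv$. Is $w/v$ always bounded by a function of $m$?

It is not, because a further loss appears when success is unlikely.

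**Theorem 2.** *For two tasks and $v>0$, we have $w\le v(1+\ln(1/v))$. For three tasks, there are instances with arbitrarily small $w>0$ and $w\ge v\,(\ln(1/v))^{1.2}$.*

*Proof.* For two tasks, suppose that an optimal policy starts with player $i$. Suppose that after rank $U_1=u$ it hires player $j$ and succeeds with conditional probability $y(u)$. The fixed team $\{i,j\}$ succeeds with probability at least $u\,y(u)$. Hence

$$w\le\int_0^1\min(1,v/u)\,du=v(1+\ln(1/v)).$$

For three tasks, let $D=10^{2\ell}$ and write the integers in $[0,D)$ with $2\ell$ decimal digits. For a set $I$ of $\ell$ positions, let $A_I$ contain the integers with digits in $\{2,\dots,9\}$ on $I$ and zeros on the complement $\bar I$. Let $\Gamma$ contain the integers with all digits in $\{2,\dots,9\}$.

For every $I$ and every $\gamma\in\Gamma$, there is exactly one way to write $\gamma=\alpha+\beta$ with $\alpha\in\bigcup_{I'}A_{I'}$ and $\beta\in A_{\bar I}$. To see this, suppose that $\alpha\in A_{I'}$ with $I'\ne I$. Both summands then have a zero at a position in $I\setminus I'$, so their sum has digit $0$ or $1$ there and is not in $\Gamma$. If $I'=I$, the digits of $\gamma$ determine $\alpha$ and $\beta$.

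Set $d=2D$ and $\varepsilon=D^{-2}$. We describe each player by a set of *savings*. For each $s$ in her set she takes time $D-s$ with probability $\varepsilon^s$, and with the remaining probability she takes $d+1$.

- Task 1 has one player, with set $\bigcup_IA_I$.
- Task 2 has a player for each $I$, with set $A_{\bar I}$.
- Task 3 has a player for each $\gamma\in\Gamma$, with set $\{D-\gamma\}$.

Success requires three savings that total at least $D$. Every fixed team has exactly one outcome with total $D$, and at most $D^2$ outcomes with a larger total. So $\varepsilon^D\le v\le2\varepsilon^D$.

A policy can read $I$ from the first saving $\alpha$, hire player $I$, observe her saving $\beta$, and then hire player $\alpha+\beta$. Therefore $\binom{2\ell}{\ell}8^{2\ell}\varepsilon^D\le w\le2\varepsilon$. It follows that

$$\frac wv\ge\frac{16^{2\ell}}{2(2\ell+1)},\qquad \ln\frac1v\le2D\ln D.$$

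Since $16>10^{1.2}$, the claim holds for all large $\ell$. ∎

## Guarantees for Fixed Teams

We now show that Example 1 is essentially the worst case.

**Theorem 3.** *Every instance with $m$ tasks and $w>0$ satisfies*

$$v\ \ge\ \frac{w}{46\ln(8/w)}\,\theta_m(w).$$

*In particular, $\theta_m(w)/256\le g_m(w)\le\theta_m(w)$ for all $m$ and all $w\ge1/2$.*

The proof first removes each player's very fastest outcomes. It then reweights the remaining outcomes in favour of speed, changing the team along the way, until success and failure are equally likely. At that point the result must be sensitive to individual execution times. Each of those times can be matched or beaten with a probability that we control, and this yields a good fixed team.

Fix $0<q<1$, and call task $k$ *lucky* if $U_k\le q$. We use the following notation.

- $\mu^i$ is the distribution of $F_i^{-1}(U)$ for a uniform $U$ conditioned on $U>q$.
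- A *mixed team* $\xi$ gives a distribution $\xi_k$ on each $N_k$. Put $\mu_k=\sum_i\xi_k(i)\mu^i$, and let $P$ be the product of the $\mu_k$.
- For times $e_1,\dots,e_m$, the *slack* is $X=d+\frac12-\sum_ke_k$. Success means $X\ge\frac12$, and failure means $X\le-\frac12$.
- For $\lambda\ge0$, put $Z=Z(\lambda,\xi)=\mathbb E_P\,e^{\lambda X}$ and $Q=e^{\lambda X}P/Z$.
- $Q$ is the product of the distributions $Q_k(y)\propto\mu_k(y)e^{-\lambda y}$. Put $\rho_k=\sum_y\sqrt{\mu_k(y)Q_k(y)}\in(0,1]$.

We also use the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1). Let $h$ be a bounded function of independent variables, and let $h^{(k)}$ be its value after the $k$-th variable is independently resampled. Then

$$\operatorname{Var}h\le\sum_k\mathbb E\big[(h-h^{(k)})_+^2\big].\tag{1}$$

**Lemma 1.** *Let $K(\lambda,\xi)$ be continuous in $\lambda\ge0$ for each mixed team $\xi$. Suppose that $\{\xi:K(\lambda,\xi)>a\}$ is nonempty and convex for each $\lambda$. Then, for every $\Lambda>0$, some continuous path of pairs $(\lambda,\xi)$ with $K>a$ starts at $\lambda=0$ and ends at $\lambda=\Lambda$.*

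*Proof.* The relatively open sets $\{\lambda:K(\lambda,\xi)>a\}$ cover $[0,\Lambda]$. By compactness, we can split $[0,\Lambda]$ into finitely many closed intervals, each contained in one of these sets. Cross each interval with its mixed team held fixed. At a common endpoint, move along the segment between the two mixed teams. ∎

**Lemma 2.** *If $Q[X<0]=1/2$, then $Z\le2$ and*

$$v\ge\frac{qZ}{4\big(1+\sqrt{\ln(4/Z)}\big)^2}.$$

*Proof.* The bound $Z\le2$ follows from $Q[X<0]\le1/Z$. We first show that

$$P[X>0]\le v,\qquad P[X>0\mid e_k=y]\le v/q\quad\text{whenever }\mu_k(y)>0.\tag{2}$$

Each $\mu^i$ is stochastically slower than $f_i$, and a team drawn in advance from $\xi$ succeeds with probability at most $v$. This gives the first inequality. If $\mu_k(y)>0$, then $F_i(y)\ge q$ for some $i\in N_k$. Hire this $i$ for task $k$ and draw the other players from $\xi$. The resulting team succeeds with probability at least $q\,P[X>0\mid e_k=y]$, which gives the second.

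Let $h=\min(1,e^{-\lambda X/2})$. We apply (1) under $Q$. Suppose that resampling changes $e_k$ from $y$ to $y'$, so that the slack becomes $X'=X+y-y'$. Then $h$ can decrease only if $X'>0$ and $y'<y$. Since $\min(1,\cdot)$ is 1-Lipschitz,

$$(h-h^{(k)})_+^2\le e^{-\lambda X}\big(1-e^{-\lambda(y-y')/2}\big)_+^2\,\mathbf 1\{X'>0\}.\tag{3}$$

Put $\phi=\sqrt{Q_k/\mu_k}$ on the support of $\mu_k$. As $\phi(y)/\phi(y')=e^{-\lambda(y-y')/2}$, we have

$$\begin{aligned}\sum_{y,y'}\mu_k(y)Q_k(y')\big(1-e^{-\lambda(y-y')/2}\big)_+^2&=\sum_{y,y'}\mu_k(y)\mu_k(y')\big(\phi(y')-\phi(y)\big)_+^2\\&=\operatorname{Var}_{\mu_k}\phi=1-\rho_k^2.\end{aligned}\tag{4}$$

Take expectations in (3). The factor $e^{-\lambda X}$ turns $Q$ into $P/Z$. Summing over the other tasks then gives $P[X>0\mid e_k=y']$, which is at most $v/q$ by (2). Hence (1) and (4) give

$$\operatorname{Var}_Qh\le\frac v{qZ}\sum_k(1-\rho_k^2).$$

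The last sum has a bound that does not depend on $m$. Indeed,

$$\prod_k\rho_k=\mathbb E_Q\sqrt{P/Q}=\sqrt Z\;\mathbb E_Q\,e^{-\lambda X/2}\ge\frac{\sqrt Z}2,$$

so $\sum_k(1-\rho_k^2)\le-\sum_k\ln\rho_k^2\le\ln(4/Z)$.

Finally, $h-\mathbf 1\{X<0\}=e^{-\lambda X/2}\,\mathbf 1\{X>0\}$ has second moment $P[X>0]/Z\le v/Z$ under $Q$. The indicator $\mathbf 1\{X<0\}$ has standard deviation $1/2$. By the triangle inequality,

$$\frac12\le\sqrt{\frac{v\ln(4/Z)}{qZ}}+\sqrt{\frac vZ}\le\sqrt{\frac v{qZ}}\Big(1+\sqrt{\ln(4/Z)}\Big).\qquad∎$$

*Proof of Theorem 3.* We use only that some policy succeeds with probability at least $w$, so the case $w=1$ follows by taking a limit. Assume $w<1$. Assume also $v<1/2$, since otherwise there is nothing to prove.

Set $q=1-(1-w)^{1/(2m)}$, so that $q\ge\theta_m(w)/2$. Condition on the event that no task is lucky, which has probability $\sqrt{1-w}$. The ranks remain independent, and a hired player $i$ now has time distribution $\mu^i$. The policy fails with conditional probability at most $(1-w)/\sqrt{1-w}$. It therefore succeeds with conditional probability at least $1-\sqrt{1-w}>w/2$.

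Under this conditioning, averaging over the tasks one at a time, starting from the last, gives

$$\frac w2<\mathbb E_{\text{policy}}\,e^{\lambda X}\le e^{\lambda(d+1/2)}\prod_k\max_{i\in N_k}\sum_y\mu^i(y)e^{-\lambda y}=\max_\xi Z(\lambda,\xi).$$

Moreover, $\ln Z$ is concave in $\xi$. So Lemma 1 applies with $K=Z$ and $a=w/2$.

At the start of the path, $Q=P$ and $Q[X<0]\ge1-v>1/2$, by the first inequality of (2), which holds for every mixed team. At the end, $Q[X<0]\le2e^{-\Lambda/2}/w<1/2$ if $\Lambda$ is large. By continuity, some pair on the path has $Q[X<0]=1/2$ and $Z>w/2$.

The bound in Lemma 2 increases with $Z$, so

$$v\ge\frac{w\,\theta_m(w)}{16\big(1+\sqrt{\ln(8/w)}\big)^2}.$$

For $y\ge\ln8$ we have $16(1+\sqrt y)^2\le46y$, which proves the first claim. The second follows from $92\ln16<256$ and Theorem 1. ∎

For small $w$, Theorem 3 gives only about $w^2/m$. The reason is that we could afford to discard only outcomes of probability about $w/m$. We recover almost all of the lost factor by choosing a larger $q$ and keeping track of the few lucky tasks that the policy needs.

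**Theorem 4.** *There is an absolute constant $C$ such that every instance with $m$ tasks and $w>0$ satisfies*

$$v\ge\frac wm\exp\big(-C\sqrt{L\ln L}\big),\qquad L=\ln(8/w).$$

*Hence $g_m(w)=w^{1+o(1)}/m$ as $w\to0$, uniformly in $m$.*

A lucky task $k$ has *class* $c\ge1$ if $2^{-c}q<U_k\le2^{1-c}q$. A *pattern* with $r\ge1$ blocks is a partition of the tasks into sets $B_1,\dots,B_r$, together with classes $c_1,\dots,c_r$. The ranks *match* the pattern if each $B_b$ contains exactly one lucky task, and that task has class $c_b$. There is also one pattern with $r=0$ blocks, which is matched when no task is lucky.

**Lemma 3.** *Let $\kappa=\sqrt{L\ln L}$, $q=e^{-\kappa}/m$ and $R=\lfloor L/\kappa\rfloor$. For some pattern with at most $R$ blocks, the probability that an optimal policy succeeds and the ranks match the pattern exceeds*

$$\frac{w}{2(R+1)(2LR)^R}.$$

*Proof.* Since $L\ge\ln8$, we have $\kappa\ge1$ and $1\le R\le L$. With probability at most $w/4$, some rank is at most $w/(4m)$. Outside that event, every lucky task has a class $c$ with $2^c<8/w$, so $c\le2L$. The probability of more than $R$ lucky tasks is at most $(mq)^{R+1}\le e^{-L}=w/8$. Thus, with probability greater than $w/2$, the policy succeeds with at most $R$ lucky tasks, all of class at most $2L$.

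Choose a pattern at random. Draw $r$ uniformly from $\{0,\dots,R\}$. If $r\ge1$, put each task independently into a uniform block, and draw each class independently and uniformly from $\{1,\dots,\lfloor2L\rfloor\}$. Every rank vector of the kind just described matches with probability at least $1/((R+1)(2LR)^R)$. Averaging proves the lemma. ∎

**Lemma 4.** *Let $mq\le1/2$ and $a>0$. Suppose that, with probability greater than $ae^r$, some policy succeeds and the ranks match a given pattern with $r$ blocks. Then*

$$v\ge\frac{qa}{32+96r+48\ln(4/a)}.$$

The point of Lemma 4 is that the factor $q$ appears only once, however many blocks there are. Its proof extends Lemma 2 and is in the appendix.

*Proof of Theorem 4.* Apply Lemma 4 to the pattern of Lemma 3, with

$$a=\frac{e^{-R}\,w}{2(R+1)(2LR)^R}.$$

Here $mq=e^{-\kappa}\le1/2$ and $\ln(w/a)=O(R\ln L)=O(\kappa)$. The denominator in Lemma 4 is $O(L)$. Hence $v\ge(w/m)e^{-O(\kappa)}$. The upper bound $g_m(w)\le2w/m$ for $w\le1/2$ follows from Theorem 1. ∎

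## The Adaptive VCG with Verification

For fixed teams, the VCGEV mechanism of Zhao et al. (2019) chooses an optimal team and pays only its members. Under truthful reports, each player expects her marginal contribution. Truthful reporting is a dominant strategy, because a player's reward uses her own realised time and only the reports of the others. Adaptive hiring can keep all of these properties except the last.

> **Adaptive VCG with Execution Verification (AVCG)**
>
> Given the reports $f'$, run a policy that is optimal for $f'$. Using this policy and $f'$, compute for each player $i$ the probability $\eta_i$ that she is hired, and the probability $s_i$ that the project succeeds and she is not hired.
>
> - If $i$ is hired and $\eta_i>0$, her reward is
> $$\mathbf 1\{\text{the deadline is met}\}-\frac{w(N\setminus\{i\})-s_i}{\eta_i},$$
> where $w(N\setminus\{i\})$ is computed from the others' reports.
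> - Otherwise her reward is $0$.

**Theorem 5.** *AVCG is ex post incentive compatible. Under truthful reports, player $i$ expects $w(N)-w(N\setminus\{i\})\ge0$, and the expected rewards total at most $m\,w(N)$.*

*Proof.* Let the other players report truthfully. For a given policy, $\eta_i$ and $s_i$ do not depend on the distribution of $i$, so they are correct whatever she reports.

If $\eta_i>0$, her expected reward is therefore the true success probability of the policy minus $w(N\setminus\{i\})$. If $\eta_i=0$, it is zero. In both cases it is at most $w(N)-w(N\setminus\{i\})$. A truthful report attains this bound, because the policy is then optimal, and $\eta_i=0$ then implies $w(N)=w(N\setminus\{i\})$.

Finally, $w(N\setminus\{i\})\ge s_i$. So the expected reward of $i$ is at most the probability that she is hired and the project succeeds. These probabilities sum to $m\,w(N)$. ∎

Call player $i$ *pivotal* if $w(N)>w(N\setminus\{i\})$.

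**Theorem 6.** *Already for two tasks with two players each and deadline $4$, no deterministic dominant-strategy incentive compatible mechanism does all of the following:*

1. *runs a policy that is optimal for the reports;*
2. *gives reward zero to every player who is not hired;*
3. *gives every pivotal player a positive expected reward under truthful reports.*

*Proof.* Let $N_1=\{1,2\}$ and $N_2=\{3,4\}$. Consider the following mass functions, with $t$ close to $1/2$.

| player | time 1 | time 2 | time 3 | time 4 |
|---|---|---|---|---|
| 1 | 1/4 | 0 | 1/2 | 1/4 |
| 2 | 0 | 1/2 | 1/2 | 0 |
| 3 | 0 | $t$ | $1-t$ | 0 |
| 4 | 1/10 | 0 | 0 | 9/10 |

Starting with player 1 is worth $1/4+1/20$, and starting with player 2 is worth $t/2+1/20$. In either case, an optimal policy must hire player 4 if the first task takes time 3. Player 3 is pivotal, since the value without her is at most $1/10$.

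At $t=1/2$, suppose that the mechanism starts with $j\in\{1,2\}$, and let $j'$ be the other player in $N_1$. By properties 2 and 3, there is a time $y$ of player $j$ after which player 3 is hired and has a positive conditional expected reward. With the reports held fixed, this expectation stays positive when her true parameter $t$ is close enough to $1/2$. Choose such a $t$ for which $j'$ is the unique optimal first player.

Now let the other players report as in the table, while in truth $j$ always takes $y$ and $j'$ always takes $3$. If player 3 reports her true $t$, the mechanism hires $j'$ and then player 4, so she receives zero. If she reports $1/2$, her expected reward is positive. Thus truthful reporting is not a dominant strategy. ∎

## Conclusion

We have bounded what a coalition loses by fixing its team before a sequential project starts. When adaptive hiring succeeds with probability $w\ge1/2$, the worst-case value of the best fixed team is $1-(1-w)^{1/m}$, up to a universal constant. For small $w$ it is $w^{1+o(1)}/m$. The loss can be recovered by an ex post incentive compatible mechanism, but not by a dominant-strategy mechanism of the kind in Theorem 6.

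We have not determined the exact form of the $w^{o(1)}$ term. The additional loss can exceed $(\ln(1/w))^{1.2}$ up to a constant, and it is at most $\exp(O(\sqrt{L\ln L}))$. We have not optimised the constant $256$. Our matching example also uses a deadline that is exponential in $m$, so tightness is claimed only when the deadline is unrestricted.

## Appendix: Proofs

*Proof of Lemma 4.* We may assume $v<a/4$. All blocks are nonempty, because the pattern is matched with positive probability.

**Weights.** Put $q_b=2^{-c_b}q$. For $k\in B_b$ and $i\in N_k$, define

$$\nu^i(y)=\Pr\big[F_i^{-1}(U)=y,\ q_b<U\le2q_b\big],\qquad\nu_k=\sum_i\xi_k(i)\nu^i.$$

The measure $\nu_k$ has mass $q_b$. If $\nu_k(y)>0$, then $F_i(y)\ge q_b$ for some $i\in N_k$. When $r=0$, take $\nu_k=0$ and omit all terms involving blocks.

We need the following extension of (2). Let $T$ be a set of tasks with prescribed times $e_k$. Suppose that for each $k\in T$, some player $i\in N_k$ has $F_i(e_k)\ge\beta_k>0$. Then

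$$\sum_{I:\,I\cap T=\emptyset}\ \sum_{(e_k)_{k\notin T}}\ \prod_{k\in I}\nu_k(e_k)\prod_{k\notin I\cup T}\mu_k(e_k)\ \mathbf 1\{X>0\}\ \le\ \frac{2v}{\prod_{k\in T}\beta_k}.\tag{5}$$

To prove this, hire those players for $T$ and draw the others in advance from $\xi$. Each summand corresponds to an event on the tasks outside $T$: exactly the tasks in $I$ are lucky, they have the classes of their blocks, and the times are as given. These events are disjoint. Each has probability at least $(1-q)^m\ge1/2$ times the displayed product. Independently, all tasks in $T$ finish within their prescribed times with probability at least $\prod_{k\in T}\beta_k$. The team succeeds with probability at most $v$, which gives (5).

A *configuration* $\omega$ consists of times $e_1,\dots,e_m$ and a set $J=\{J_1,\dots,J_r\}$ with $J_b\in B_b$. For the rest of the proof, define

$$P(\omega)=\prod_{k\in J}\nu_k(e_k)\prod_{k\notin J}\mu_k(e_k),\qquad Z=\sum_\omega P(\omega)e^{\lambda X},\qquad Q=\frac{e^{\lambda X}P}{Z}.$$

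The total mass of $P$ is $\prod_b|B_b|q_b\le1$. By (5) with $T=\emptyset$, we have $P[X>0]\le2v$.

The distributions $Q_k$ and the numbers $\rho_k$ keep their earlier meaning. Write $\hat\mu_k=\sum_y\mu_k(y)e^{-\lambda y}$, define $\hat\nu_k$ likewise, and put $\sigma_b=\sum_{k\in B_b}\hat\nu_k/\hat\mu_k$. Then

$$Z=e^{\lambda(d+1/2)}\prod_k\hat\mu_k\prod_b\sigma_b.$$

**Balancing success and failure.** Let $b(k)$ be the block of task $k$. For $z\in(0,\infty)^r$, set

$$\Phi(\lambda,\xi,z)=e^{\lambda(d+1/2)}\,\frac{\prod_k(\hat\mu_k+z_{b(k)}\hat\nu_k)}{\prod_bz_b},\qquad K(\lambda,\xi)=\inf_z\Phi(\lambda,\xi,z).$$

Taking $z_b=1/\sigma_b$ and using $1+x\le e^x$ shows that $K\le e^rZ$.

Run the given policy. Give task $k$ the weight $1$ if it is not lucky, $z_{b(k)}$ if it has class $c_{b(k)}$, and $0$ otherwise. Averaging from the last task backwards gives

$$\max_\xi\Phi(\lambda,\xi,z)\ \ge\ \frac{\mathbb E\big[e^{\lambda X}\prod_k\text{weight}_k\big]}{\prod_bz_b}\ \ge\ \Pr[\text{success and match}].$$

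We now use the minimax theorem of Sion (1958). For a continuous function that is concave in a variable ranging over a compact convex set and convex in a variable ranging over a convex set, the supremum over the first and the infimum over the second can be exchanged. The function $\ln\Phi$ is concave in $\xi$ and convex in $(\ln z_b)_b$. Therefore $\sup_\xi K(\lambda,\xi)>ae^r$ for every $\lambda$.

The function $\ln K$ is concave in $\xi$, being an infimum of concave functions. It is continuous in $\lambda$, because the times are bounded and so $\ln\Phi$ is Lipschitz in $\lambda$ uniformly in $z$. Lemma 1 thus gives a path on which $K>ae^r$, and hence $Z>a$.

At the start of the path, $Q[X>0]\le2v/a<1/2$. At the end, $Q[X<0]\le e^{-\Lambda/2}/a<1/2$ for large $\Lambda$. We can therefore fix a pair $(\lambda,\xi)$ with

$$Q[X<0]=\tfrac12,\qquad Z>a.$$

**The size of the reweighting.** Let $H=\sum_k(1-\rho_k)$. Conditional on $J$, both $P$ and $Q$ are product distributions, with factors $\mu_k$ and $Q_k$ at each $k\notin J$. Write $P(J)$ and $Q(J)$ for the marginal masses. Then

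$$\frac{\sqrt Z}2\le\sum_\omega\sqrt{P(\omega)Q(\omega)}\le\sum_J\sqrt{P(J)Q(J)}\prod_{k\notin J}\rho_k\le e^{r-H}.$$

The first inequality is as in Lemma 2. The last uses $\rho_k\le e^{-(1-\rho_k)}$, $|J|=r$ and the Cauchy–Schwarz inequality. Hence

$$H\le r+\tfrac12\ln(4/a).\tag{6}$$

**The variance.** Although $Q$ is no longer a product over tasks, it can be sampled from independent variables. Draw $Y_k\sim Q_k$ for every task. For each block, draw a pair $M_b$ with

$$\Pr[M_b=(k,y)]=\frac{\nu_k(y)e^{-\lambda y}}{\hat\mu_k\,\sigma_b},\qquad k\in B_b.$$

If $M_b=(k,y)$, set $J_b=k$ and $e_k=y$. For every task $k\notin J$, set $e_k=Y_k$. Multiplying the probabilities shows that the configuration has distribution $Q$.

We apply (1) to $h=\min(1,e^{-\lambda X/2})$ as a function of these $m+r$ variables.

Resampling $Y_k$ matters only when $k\notin J$. Use (3) and (4) as before, with (5) for $T=\{k\}$ and $\beta_k=q$ in place of (2). The contribution of $Y_k$ is at most $2v(1-\rho_k^2)/(qZ)$. So the variables $Y_k$ contribute at most $4vH/(qZ)$ in total.

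Next resample $M_b$, and condition on its new value $(k,y')$. If $X'$ is the new slack and $h'$ the new value of $h$, then $(h-h')_+^2\le e^{-\lambda X}\mathbf 1\{X'>0\}$. Given the old configuration with $J_b=j$, the unused variable $Y_j$ has distribution $Q_j$. The conditional contribution is thus at most $\sum_{j\in B_b}\Delta_j/Z$, where

$$\Delta_j=\sum_{\omega:\,J_b=j}P(\omega)\sum_yQ_j(y)\,\mathbf 1\{X'>0\text{ when }Y_j=y\}.$$

The old time of task $j$ does not affect $X'$, and summing over it gives a factor $q_b$. There are two cases.

- If $j=k$, then (5) with $T=\{k\}$ and $\beta_k=q_b$ gives $\Delta_k\le2v$.

- If $j\ne k$, the old time of task $k$ does not affect $X'$ either, and summing over it gives $1$. Hence $\Delta_j=q_b\sum_yQ_j(y)G(y)$. Here $G(y)$ is the total weight of the choices of lucky tasks in the other blocks, and of times outside $\{j,k\}$, that meet the deadline when $e_j=y$ and $e_k=y'$. Applying (5) with $T=\{k\}$ and with $T=\{j,k\}$ gives
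$$\sum_y\mu_j(y)G(y)\le\frac{2v}{q_b},\qquad G(y)\le\frac{2v}{q\,q_b}\quad\text{whenever }\mu_j(y)>0.$$
We have $Q_j\le2\mu_j+2(\sqrt{Q_j}-\sqrt{\mu_j})^2$ pointwise, and $(\sqrt{Q_j}-\sqrt{\mu_j})^2$ has total mass $2(1-\rho_j)$. Therefore $\Delta_j\le4v+8v(1-\rho_j)/q$.

The last bound covers both cases and does not depend on $(k,y')$. Since the blocks are disjoint, the variables $M_b$ contribute at most $(4mv+8vH/q)/Z$ in total. Using $mq\le1/2$, we obtain

$$\operatorname{Var}_Qh\le\frac v{qZ}\,(2+12H).$$

Finally, $\mathbb E_Q(h-\mathbf 1\{X<0\})^2=P[X>0]/Z\le2v/Z$. Together with (6), this gives

$$\frac14=\operatorname{Var}_Q\mathbf 1\{X<0\}\le2\operatorname{Var}_Qh+\frac{4v}Z\le\frac v{qa}\big(8+24r+12\ln(4/a)\big),$$

which proves the lemma. ∎
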